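\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\Q{\mathrm Q}
\def\F{{\cal F}}
\def\K{{\cal K}}
\def\e{{\bf e}}
\def\1{{\bf 1}}
\def\KL{\mathrm{KL}}
\newcommand{\noi}{\noindent}
\newcommand{\law}{\stackrel{law}{\to}}

\begin{document}

\title{The exact efficiency bound for quadratic ARCH model\\ with long memory given finite past}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the five-parameter quadratic ARCH process with long memory parameter $0<d<1/2$, for which
Grublyt\.e, Surgailis and \v Skarnulis (2017) obtained computable estimates with rate $n^{\beta/2}$, $\beta<1-2d$.
We find the best asymptotic accuracy attainable from $n$ observations, including the constant. It is determined by the
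intercept $a$. For every regular innovation density the model is locally asymptotically normal in $a$ with rate
$(n\log^2 n)^{1/2-d}$, and the efficiency bound equals $c^2\,\E r_0^2\,\Gamma(1-2d)\Gamma(2-2d)(\pi/d)^{2-4d}$.
A two-step quasi-likelihood estimator attains this bound without any loss in the other four coordinates.
Its limit law requires only finite variance of the process and a finite fourth moment of the innovations.
\end{abstract}

\noi {\it Keywords:} quadratic ARCH process; long memory; quasi-maximum likelihood; local asymptotic normality;
asymptotic efficiency; Jacobi transform

\section{Introduction}

Grublyt\.e, Surgailis and \v Skarnulis~\cite{gss} studied quasi-maximum likelihood (QML) estimation of
$\theta=(\gamma,\omega,a,d,c)$ in the Generalized Quadratic ARCH (GQARCH) model
\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad
\sigma_t^2=\omega^2+\Big(a+\sum_{j=1}^\infty b_jr_{t-j}\Big)^2+\gamma\sigma_{t-1}^2,\qquad b_j=c\,j^{d-1},
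\end{equation}
where $\{\zeta_t\}$ are standardized i.i.d.\ variables and $0<d<1/2$. The model comes from
Doukhan et al.~\cite{dgs} and Grublyt\.e and \v Skarnulis~\cite{gs}. Like the Linear ARCH (LARCH) model of
Robinson~\cite{rob}, it produces leverage and long memory in $\{r_t^2\}$, and in addition its volatility stays above $\omega>0$.

Two central limit theorems are proved in \cite{gss}, both under $\E|r_t|^5<\infty$. The QML estimator
$\widehat\theta_n$ that uses the infinite past has rate $n^{1/2}$ (\cite{gss}, Thm.~4.1). An estimator that uses only
$r_1,\dots,r_n$ has rate $n^{\beta/2}$, where the bandwidth must satisfy $\beta<1-2d$ for the unknown $d$
(\cite{gss}, Thm.~4.2). These results parallel those of Beran and Sch\"utzner~\cite{bs} for the LARCH model.
A related truncation bias in ARCH($\infty$) models was pointed out by Robinson and Zaffaroni~\cite{rz}.
More recently, Bardet~\cite{bar} stated a central limit theorem with rate $n^{1/2}$ for a finite past
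estimator in the LARCH model, long memory included. We do not treat that model, but our results show that no
regular estimator of $a$ in \eqref{model} has this rate.

The present paper determines how well $\theta$ can be estimated from $r_1,\dots,r_n$. We construct an estimator whose
third coordinate satisfies $(n\log^2n)^{1/2-d}(\check a_n-a)\law N(0,\Sigma_a(\theta))$, where
\begin{equation}\label{bound}
\Sigma_a(\theta):=\frac{c^2(\omega^2+a^2)}{1-\gamma-\sum_{j\ge1}b_j^2}\;
\Gamma(1-2d)\,\Gamma(2-2d)\Big(\frac{\pi}{d}\Big)^{2-4d}.
\end{equation}
Its other four coordinates are within $o_p(n^{-1/2})$ of those of $\widehat\theta_n$. No tuning constant depends
on $d$, and $\E|r_t|^5<\infty$ is replaced by $\E\zeta_t^4<\infty$. We then prove that the stationary model is locally
asymptotically normal (LAN) in $a$ with information $1/\Sigma_a(\theta)$. Hence neither the rate nor the constant
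\eqref{bound} can be improved, even if $\gamma,\omega,d,c$ and the innovation density are known.

The reason for the unusual rate is that the presample enters \eqref{model} through $a+c\Delta_t$, where
$\Delta_t=\sum_{s\ge0}(t+s)^{d-1}r_{-s}$. The data determine this analytic function of $t$ very accurately for $t\le n$,
and $a$ is its value at $t=\infty$. Estimating $a$ is thus an extrapolation problem, which we solve by the Jacobi transform.

Several ingredients have precedents. Johansen and Nielsen~\cite{jn} use a level parameter to absorb unobserved initial
values of a fractional process, and Baillie and Morana~\cite{bm} fit a smooth intercept in a long memory volatility model.
Our second step is a best linear unbiased estimator of a mean, cf.\ Adenstedt~\cite{ade}. Extrapolation of analytic
functions from noisy data is studied in \cite{dt} and, by explicit diagonalization, in \cite{gh}. Changing the drift of the noise in order to
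cancel the influence of the past, as in our lower bound, is in the spirit of Hairer's coupling~\cite{hai}.

Sec.~2 collects the properties of the stationary solution that we need, and Sec.~3 defines the estimators.
The theorems and supporting lemmas are stated in Sec.~4 and proved in Sec.~5.

\section{Properties of stationary solution}

Write $|\cdot|$ for Euclidean and $\ell^2$ norms, $\|\xi\|_p=\E^{1/p}|\xi|^p$, and $\|\cdot\|$ for the norm of $L^2(0,\infty)$.
The letters $C$ and $\eta$ denote positive constants that may change from line to line.
Let $\F_t=\sigma(\zeta_s,s\le t)$ and $B_2=\sum_{j\ge1}b_j^2$. By \cite{gs} (see \cite{gss}, Prop.~2.4), the condition
\begin{equation}\label{stat}
\varrho:=\big(B_2/(1-\gamma)\big)^{1/2}<1
\end{equation}
is necessary and sufficient for \eqref{model} to have a stationary $\{\F_t\}$-adapted solution with finite variance.
This solution is unique, it is an ergodic martingale difference sequence, and $\E r_0^2=(\omega^2+a^2)/(1-\gamma-B_2)$.

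Note that $\sigma_t$ is the $\ell^2$ norm of the vector with coordinates
\begin{equation}\label{vec}
\gamma^{\ell/2}\omega,\qquad \gamma^{\ell/2}\Big(a+\sum_{j\ge1}b_jr_{t-\ell-j}\Big),\qquad \ell\ge0 .
\end{equation}
So if $\sigma'_t$ is formed in the same way from $a'$ and $\{r'_s\}$, then
\begin{equation}\label{lip}
\|\sigma_t-\sigma'_t\|_2\le(1-\gamma)^{-1/2}\sup_{s\le t}\Big\|a-a'+\sum_{j\ge1}b_j(r_{s-j}-r'_{s-j})\Big\|_2 .
\end{equation}
We also use Burkholder's inequality \cite{bur}: for martingale differences $\xi_j$ and $p\ge2$,
\begin{equation}\label{burk}
\Big\|\sum_j\xi_j\Big\|_p\le(p-1)\Big(\sum_j\|\xi_j\|_p^2\Big)^{1/2}.
\end{equation}

\begin{prop}\label{mom}
Let \eqref{stat} hold and $\E\zeta_0^4<\infty$. Then $\E|r_0|^p<\infty$ for some $p\in(2,3]$. Moreover, for each $k\ge1$
there is a stationary martingale difference sequence $r_t^{[k]}$, a function of $\zeta_t,\dots,\zeta_{t-2k^2}$, with
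$\|r_t^{[k]}\|_p\le C$ and $\|r_t-r_t^{[k]}\|_2\le Ck^{d-1/2}$.
\end{prop}

From now on $p$ denotes this exponent.

\section{QML estimators}

\noi{\bf Assumption (A)} \ The $\zeta_t$ are i.i.d., $\E\zeta_0=0$, $\E\zeta_0^2=1$ and $\kappa_4:=\E(\zeta_0^2-1)^2<\infty$.

\medskip

\noi{\bf Assumption (B)} \ $\Theta$ is a compact subset of
${\cal O}:=(0,1)\times(0,\infty)\times\R\times(0,1/2)\times(0,\infty)$. The true value
$\theta_0=(\gamma_0,\omega_0,a_0,d_0,c_0)$ is an interior point of $\Theta$ and satisfies \eqref{stat}.

\medskip

Both assumptions follow from the hypotheses of the central limit theorems in \cite{gss}. The next one is needed only for the lower bound.

\medskip

\noi{\bf Assumption (C)} \ $\zeta_0$ has a positive, continuously differentiable density $f$ with
$\int(1+xf'(x)/f(x))^2f(x)\,dx<\infty$.

\medskip

As in \cite{gss}, let $Y_t(d)=\sum_{j\ge1}j^{d-1}r_{t-j}$, $\widetilde Y_t(d)=\sum_{j=1}^{t-1}j^{d-1}r_{t-j}$ and
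\[
\sigma_t^2(\theta)=\sum_{\ell=0}^\infty\gamma^\ell\{\omega^2+(a+cY_{t-\ell}(d))^2\},\qquad
\widetilde\sigma_t^2(\theta)=\sum_{\ell=0}^{t-1}\gamma^\ell\{\omega^2+(a+c\widetilde Y_{t-\ell}(d))^2\},
\]
\[
l_t(\theta)=\frac{r_t^2}{\sigma_t^2(\theta)}+\log\sigma_t^2(\theta),\qquad
\widetilde l_t(\theta)=\frac{r_t^2}{\widetilde\sigma_t^2(\theta)}+\log\widetilde\sigma_t^2(\theta).
\]
We take the version of $Y_t(d)$ that is smooth in $d$. The QMLE given infinite past, $\widehat\theta_n$, minimizes
$L_n(\theta)=n^{-1}\sum_{t=1}^nl_t(\theta)$ over $\Theta$. With gradients written as columns, put
\[
L(\theta)=\E l_0(\theta),\qquad B=\E\big[\nabla\log\sigma_0^2(\theta_0)\,(\nabla\log\sigma_0^2(\theta_0))^T\big],\qquad
\Sigma(\theta_0)=\kappa_4B^{-1}.
\]
Let $\vartheta=(\gamma,\omega,d,c)$, let $\Sigma_\vartheta(\theta_0)$ be the corresponding $4\times4$ block of
$\Sigma(\theta_0)$, and let $\e=(0,0,1,0,0)$.

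Our estimator has two steps. Set
\[
N=\lceil n/\log n\rceil,\quad I_n=\{N+1,\dots,n\},\quad D=\lceil\log^3n\rceil,\quad
\delta_n=e^{-\sqrt{\log n}},\quad R_n=\log^4n .
\]
Let ${\cal P}_n$ be the set of polynomials $P$ of degree at most $D$ with $\sum_{t\in I_n}P(t)=0$ and
$\max_{t\in I_n}|P(t)|\le\delta_n$. The first step is QML with a polynomial intercept:
\begin{equation}\label{step1}
(\bar\theta_n,\bar P_n):=\arg\min_{\theta\in\Theta,\ P\in{\cal P}_n}\ \sum_{t\in I_n}\widetilde l_t\big(\theta+P(t)\e\big).
\end{equation}
The second step extrapolates the fitted intercept. Define $K_{n,d}:\ell^2\to\R^{I_n}$ by
$(K_{n,d}\,g)_t=\sum_{s\ge0}(t+s)^{d-1}g_s$. With $\1=(1,\dots,1)^T$, let
\[
G_{n,d}:=K_{n,d}K_{n,d}^T+R_n\,{\rm Id},\qquad w_{n,d}:=G_{n,d}^{-1}\1\big/\1^TG_{n,d}^{-1}\1 .
\]
Thus $w_{n,d}$ minimizes $w^TG_{n,d}\,w$ subject to $\1^Tw=1$. Finally, put
\begin{equation}\label{step2}
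\check a_n:=\sum_{t\in I_n}w_{n,\bar d_n}(t)\,\big(\bar a_n+\bar P_n(t)\big),\qquad\check\vartheta_n:=\bar\vartheta_n .
\end{equation}
The resulting estimator $\check\theta_n$ is a function of $r_1,\dots,r_n$ alone.

\section{Main results}

Throughout, (A) and (B) hold and $\{r_t\}$ is the stationary solution with parameter $\theta_0$. Put
$\nu=1/2-d_0$, $\bar\sigma^2=\E r_0^2$ and
\[
\Lambda_n=\frac{d_0}{\pi}\log n,\qquad T_n=n\Lambda_n^2,\qquad V_n=\Gamma(2\nu)\Gamma(2\nu+1)T_n^{-2\nu},\qquad
\varepsilon_n=c_0\bar\sigma V_n^{1/2}.
\]
Then $\varepsilon_n^2=\Sigma_a(\theta_0)(n\log^2n)^{2d_0-1}$. With $J_{2\nu}$ the Bessel function, define
\[
\psi(u)=\sqrt{2\nu/u}\;J_{2\nu}(2/\sqrt u),\qquad
\psi_{n,s}=T_n^{1/2}\int_{s/T_n}^{(s+1)/T_n}\psi(u)\,du,\qquad
\Psi_n=\frac1{\bar\sigma}\sum_{s\ge0}\psi_{n,s}r_{-s}.
\]
The formula $\int_0^\infty J_{2\nu}^2(y)\,dy/y=1/(4\nu)$ gives $\|\psi\|=1$. We write $\psi_n=(\psi_{n,s})_{s\ge0}$.

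\begin{theorem}\label{thm1}
(i) The estimator $\widehat\theta_n$ is strongly consistent, and $n^{1/2}(\widehat\theta_n-\theta_0)\law N(0,\Sigma(\theta_0))$.

\smallskip

\noi(ii) The estimator \eqref{step2} satisfies $\check a_n-a_0=\varepsilon_n(\Psi_n+o_p(1))$ and
$\check\vartheta_n-\widehat\vartheta_n=o_p(n^{-1/2})$. Moreover,
\begin{equation}\label{clt}
\begin{pmatrix}(n\log^2n)^{1/2-d_0}(\check a_n-a_0)\\ n^{1/2}(\check\vartheta_n-\vartheta_0)\end{pmatrix}
\ \law\ N\left(0,\begin{pmatrix}\Sigma_a(\theta_0)&0\\0&\Sigma_\vartheta(\theta_0)\end{pmatrix}\right).
\end{equation}
\end{theorem}

The next theorem shows that the first row of \eqref{clt} is optimal. For $h\in\R$, let $\P_{n,h}$ be the law of
$(r_1,\dots,r_n)$ for the stationary solution with parameter $\theta_0+h\varepsilon_n\e$, and let $\E_{n,h}$ be the
corresponding expectation. Let $W$ denote a standard normal variable.

\begin{theorem}\label{thm2}
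Let (C) hold as well, and put $W_n=(\check a_n-a_0)/\varepsilon_n$.

\smallskip

\noi(i) Under $\P_{n,0}$ we have $W_n\law W$ and, for every $h\in\R$,
\begin{equation}\label{lan}
\log\frac{d\P_{n,h}}{d\P_{n,0}}=hW_n-\frac{h^2}2+o_p(1).
\end{equation}

\noi(ii) Let ${\cal L}\ge0$ be continuous and nondecreasing on $[0,\infty)$. Any estimators $a_n=a_n(r_1,\dots,r_n)$ satisfy
\begin{equation}\label{lam}
\sup_{H\subset\R\ {\rm finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}\
\E_{n,h}\,{\cal L}\Big(\frac{|a_n-a_0-h\varepsilon_n|}{\varepsilon_n}\Big)\ \ge\ \E{\cal L}(|W|).
\end{equation}
For bounded ${\cal L}$, equality holds for $a_n=\check a_n$.

\smallskip

\noi(iii) Let $a_n$ be regular, that is, let $(a_n-a_0)/\varepsilon_n-h$ have under $\P_{n,h}$ a limit law not depending on $h$.
Then this law is a convolution of $N(0,1)$ with a probability measure. The estimator $\check a_n$ is regular with limit $N(0,1)$.
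\end{theorem}

Since $n^{-1/2}=o(\varepsilon_n)$, part (ii) remains true for the Euclidean error of the whole vector $\theta$, with equality for $\check\theta_n$.
For $\vartheta$ alone we claim only equivalence with the QMLE given infinite past. Since $(\check d_n-d_0)\log n\to_p0$,
replacing $\theta_0$ by $\check\theta_n$ in $\varepsilon_n$ gives asymptotically exact confidence intervals for $a_0$.
The constant \eqref{bound} arises as $\Lambda_n\to\infty$, so it may be approached slowly; we do not study finite samples.

The theorems rest on six lemmas. The first three concern the quasi-likelihood.
Fix a compact box $\Theta'\subset{\cal O}$ that contains $\Theta+[-1,1]\e$.

\begin{lem}\label{lem1}
There are $\F_{t-1}$-measurable $Z_t\ge1$ with $\sup_{t\ge1}\E Z_t^p<\infty$ such that, for $\theta,\theta+v\in\Theta'$, the remainder
${\cal R}_t:=\widetilde l_t(\theta+v)-\widetilde l_t(\theta)-v^T\nabla\widetilde l_t(\theta)-\frac12v^T\nabla^2\widetilde l_t(\theta)v$ satisfies
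\[
-{\cal R}_t\le C\big(1+r_t^2/\widetilde\sigma_t^2(\theta)\big)(|v|Z_t)^p .
\]
If $|v|Z_t\le1$, this bound holds for $|{\cal R}_t|$. The same is true with $l_t,\sigma_t$ in place of $\widetilde l_t,\widetilde\sigma_t$.
\end{lem}

\begin{lem}\label{lem2}
The point $\theta_0$ is the only minimizer of $L$ on $\Theta$, and $B$ is positive definite.
\end{lem}

\begin{lem}\label{lem3}
Let $\Delta_t=\sum_{s\ge0}(t+s)^{d_0-1}r_{-s}$. Then $\widehat\theta_n\to\theta_0$ a.s., and
\[
\widehat\theta_n-\theta_0=-B^{-1}\nabla L_n(\theta_0)+o_p(n^{-1/2}),\qquad\bar\vartheta_n-\widehat\vartheta_n=o_p(n^{-1/2}),
\]
\[
\sum_{t\in I_n}\big(\bar a_n+\bar P_n(t)-a_0-c_0\Delta_t\big)^2=O_p(D).
\]
\end{lem}

The next two lemmas solve the extrapolation problem, first in continuous and then in discrete time.
Let $\K g(x)=\int_0^\infty(x+u)^{d_0-1}g(u)\,du$ for $x>0$. Functions are extended by zero outside their domains.

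\begin{lem}\label{lem4}
For $\Lambda\ge2$ there are $g_\Lambda\in L^2(0,\infty)$ and $w_\Lambda\in L^1(0,1)$ with the following properties, where $M(\Lambda):=\|g_\Lambda\|^2$.

\smallskip

\noi(i) As $\Lambda\to\infty$, $M(\Lambda)\sim\Lambda^{4\nu}/(\Gamma(2\nu)\Gamma(2\nu+1))$ and
$\Lambda M(\Lambda)^{-1/2}g_\Lambda(\Lambda^2\,\cdot)\to\psi$ in $L^2(0,\infty)$.

\smallskip

\noi(ii) $\int_0^1(1-\K g_\Lambda)^2dx\le\Lambda^Ce^{-2\pi\Lambda}$.

\smallskip

\noi(iii) $\int_0^1w_\Lambda\,dx=1$, \ $\K w_\Lambda=g_\Lambda/M(\Lambda)$ \ and \ $\int_0^1|w_\Lambda|\,dx\le\Lambda^Ce^{\pi\Lambda}$.
\end{lem}

Write $K_n,G_n,w_n$ for $K_{n,d_0},G_{n,d_0},w_{n,d_0}$.

\begin{lem}\label{lem5}
(i) There are $g_n\in\ell^2$ with $|g_n-\psi_n|\to0$, $\sup_s|g_{n,s}|\le CN^{-1/2}$ and
\[
\sum_{t=1}^n\Big(V_n^{1/2}-\sum_{s\ge0}(t+s)^{d_0-1}g_{n,s}\Big)^2\to0 .
\]
(ii) $w_n^TG_nw_n\sim V_n$ and $|V_n^{-1/2}K_n^Tw_n-\psi_n|\to0$.
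\end{lem}

The last lemma says that a shift of $a$ can be imitated by changing the law of the unobserved innovations.
Let $\P$ be the law of $\{\zeta_t\}$, regard $r_t$ and $\Psi_n$ as functions of the innovations, and write $\KL$ for the
Kullback--Leibler divergence.

\begin{lem}\label{lem6}
Let (C) hold, $h\in\R$ and $\epsilon>0$. There are laws $\Q_n$ of the innovation sequence such that:

\smallskip

\noi(i) $\limsup_n\KL(\Q_n|\P)\le h^2/2+\epsilon$;

\smallskip

\noi(ii) $\Psi_n\law N(h,1)$ under $\Q_n$;

\smallskip

\noi(iii) the law $\Q_n^\circ$ of $(r_1,\dots,r_n)$ under $\Q_n$ satisfies $\|\Q_n^\circ-\P_{n,h}\|_{TV}\to0$.
\end{lem}

\section{Proofs}

\noi{\it Proof of Proposition \ref{mom}.} For a sequence $x=\{x_t\}$, let $\sigma_t^{[k]}[x]$ be the norm of the vector \eqref{vec}
with $x$ in place of $r$ and with only $\ell\le k$, $j\le k$ retained. Apply the map $x\mapsto\{\zeta_t\sigma_t^{[k]}[x]\}$ $k$ times,
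starting from $x=0$, and call the result $r^{[k]}$. By \eqref{burk} and \eqref{lip}, every iterate $x$ satisfies
\[
\|\zeta_t\sigma_t^{[k]}[x]\|_p\le C+(p-1)\|\zeta_0\|_p\,\varrho\,\|x_0\|_p,\qquad
\|\zeta_t\sigma_t^{[k]}[x]-r_t\|_2\le\varrho\|x_0-r_0\|_2+Ck^{d-1/2}.
\]
Choose $p\in(2,3]$ with $(p-1)\|\zeta_0\|_p\,\varrho<1$. The bounds on $r^{[k]}$ follow, and Fatou's lemma gives
$\E|r_0|^p<\infty$. \hfill$\Box$

\medskip

\noi{\it Proof of Lemma \ref{lem1}.} Let $x_t(\theta)$ be the vector \eqref{vec}. Let $\widetilde x_t(\theta)$ be its finite past
analogue, with zero coordinates for $\ell\ge t$, so that $\widetilde\sigma_t=|\widetilde x_t|$. On an interval,
$\sup|F|\le C\int(|F|+|F'|)$. Together with \eqref{burk}, this gives for each $i\ge0$
\[
\big\|\sup_d|\partial_d^iY_t(d)|\big\|_p\le C,\qquad\big\|\sup_d|\partial_d^i(Y_t(d)-\widetilde Y_t(d))|\big\|_p\le Ct^{-\eta},
\]
where $d$ ranges over its values in $\Theta'$. The derivatives of $\gamma^{\ell/2}$ decay geometrically in $\ell$, uniformly on $\Theta'$. Hence
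$Z_t:=C\max_{0\le i\le3}\sup_{\Theta'}(|\nabla^ix_t|+|\nabla^i\widetilde x_t|)$ is bounded in $L^p$, and
\begin{equation}\label{trunc}
\E\max_{0\le i\le2}\sup_{\Theta'}|\nabla^i(x_t-\widetilde x_t)|\le Ct^{-\eta}.
\end{equation}
The first coordinate of these vectors is $\omega$. So they lie in a fixed half-space of $\ell^2$ on which the derivatives of
$x\mapsto\log|x|^2$ of orders $1,2,3$ are bounded. Put $\phi_t=\log\sigma_t^2(\cdot)$ and $\widetilde\phi_t=\log\widetilde\sigma_t^2(\cdot)$.
If the constant in $Z_t$ is large enough, then on $\Theta'$
\begin{equation}\label{der}
|\nabla\sigma_t|+|\nabla\widetilde\sigma_t|\le Z_t,\qquad|\nabla^i\phi_t|+|\nabla^i\widetilde\phi_t|\le Z_t^i,\quad i=1,2,3 .
\end{equation}

Let $z=r_t^2/\widetilde\sigma_t^2(\theta)$. Suppose $|v|Z_t\le1$. Then $\widetilde\sigma_t(\theta)/\widetilde\sigma_t(\theta')\le C$ for
$\theta'$ between $\theta$ and $\theta+v$, so $|\nabla^3\widetilde l_t(\theta')|\le C(1+z)Z_t^3$. Taylor's formula and $p\le3$ give the bound
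on $|{\cal R}_t|$. Suppose $|v|Z_t>1$. Then
\[
\widetilde l_t(\theta+v)-\widetilde l_t(\theta)\ge-z-2\log\big(\widetilde\sigma_t(\theta)/\widetilde\sigma_t(\theta+v)\big)\ge-z-C|v|Z_t,
\]
and the other two terms of ${\cal R}_t$ are at most $C(1+z)(|v|Z_t)^2$ in absolute value. The proof for $l_t$ is the same. \hfill$\Box$

\medskip

We record a consequence of this representation. Let $\phi=\log|x|^2$ and $\phi'=\log|x'|^2$ for two such vector functions, possibly
evaluated at different points. Suppose their derivatives of orders $0,1,2$ are bounded by $Z\ge1$, where $\|Z\|_p\le C$, and differ by
at most $U$. The chain rule gives $|\nabla^i\phi-\nabla^i\phi'|\le CZ^i\min(1,U)$ for $i=1,2$. By H\"older's inequality,
\begin{equation}\label{jet}
\E|\nabla\phi-\nabla\phi'|^2+\E|\nabla^2\phi-\nabla^2\phi'|\le C(\E U)^{1-2/p}.
\end{equation}

\medskip

\noi{\it Proof of Lemma \ref{lem2}.} As in \cite{gss}, we isolate the dependence on $\zeta_{t-1}$. The version below also covers two-point innovations.

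If $\beta\in\ell^2\setminus\ell^1$, then $\sum_j\beta_jr_{t-j}$ is essentially unbounded above and below. Indeed, choose $\epsilon>0$ with
$\P(\pm\zeta_0>\epsilon)>0$. For large $m$ the sum over $j>m$ lies in $[-1,1]$ with positive probability. Independently of this, and with
positive probability, $\beta_j\zeta_{t-j}\ge\epsilon|\beta_j|$ for all $j\le m$. On both events the whole sum is at least
$\epsilon\omega_0\sum_{j\le m}|\beta_j|-1$. The other sign is symmetric. In particular, $\sigma_t$ is not constant.

Next suppose that, for constants $A_1,A_2$ and $\beta\in\ell^2$,
\begin{equation}\label{ident}
A_2r_{t-1}^2+2r_{t-1}\Big(A_1+\sum_{j\ge2}\beta_jr_{t-j}\Big)\quad\mbox{is $\F_{t-2}$-measurable.}
\end{equation}
Multiplying by $\zeta_{t-1}$ and integrating over $\zeta_{t-1}$ gives
$A_2\sigma_{t-1}\E\zeta_0^3+2(A_1+\sum_{j\ge2}\beta_jr_{t-j})=0$. Since $\sigma_{t-1}>0$, the series is bounded on one side, so $\beta\in\ell^1$.
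If moreover $A_2=0$ and $\beta=0$, then $A_1=0$.

We have $L(\theta)-L(\theta_0)=\E(X-1-\log X)\ge0$ with $X=\sigma_t^2/\sigma_t^2(\theta)$. Equality forces $\sigma_t^2(\theta)=\sigma_t^2$
a.s.\ for all $t$. The recursion in \eqref{model} then gives \eqref{ident} with $A_2=c^2-c_0^2$, $A_1=ac-a_0c_0$ and
$\beta_j=c^2j^{d-1}-c_0^2j^{d_0-1}$. Summability of $\beta$ implies $(d,c)=(d_0,c_0)$, and then $a=a_0$. What remains is
$\omega^2-\omega_0^2=(\gamma_0-\gamma)\sigma_{t-1}^2$, whence $\theta=\theta_0$.

The matrix $B$ is finite by \eqref{der}. If $\lambda^TB\lambda=0$, then $\lambda^T\nabla\sigma_t^2(\theta_0)=0$ a.s.\ for all $t$.
Differentiating the recursion gives
\[
\lambda_1\sigma_{t-1}^2+2\omega_0\lambda_2+2\big(a_0+c_0Y_t(d_0)\big)\big(\lambda_3+\lambda_4c_0\partial_dY_t(d_0)+\lambda_5Y_t(d_0)\big)=0 .
\]
This yields \eqref{ident} with $A_2=2c_0\lambda_5$, $A_1=c_0\lambda_3+a_0\lambda_5$ and $\beta_j=j^{d_0-1}(2c_0\lambda_5+c_0^2\lambda_4\log j)$.
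Hence $\lambda_4=\lambda_5=0$, then $\lambda_3=0$, and finally $\lambda_1=\lambda_2=0$. \hfill$\Box$

\medskip

\noi{\it Proof of Lemma \ref{lem3}.} {\it Step 1: polynomial approximation.} Let ${\cal V}_n$ be the space of paths $v_t=u+P(t)\e$, $t\in I_n$,
with $u\in\R^5$, $\deg P\le D$ and $\sum_{I_n}P(t)=0$. Its dimension is $D+5$. Put
$\langle v,v'\rangle_n=|I_n|^{-1}\sum_{I_n}v_t^Tv'_t$, $|v|_n^2=\langle v,v\rangle_n$ and $|v|_\infty=\max_{I_n}|v_t|$.
For any polynomial of degree at most $D$, Markov's inequality gives $\sup|P'|\le CD^2n^{-1}\sup|P|$ on $[N+1,n]$.
So $|P|\ge\frac12\sup|P|$ on an interval of length $n/(CD^2)$, and therefore
\begin{equation}\label{mark}
|v|_\infty\le CD|v|_n,\qquad\max_t|v_{t+1}-v_t|\le CD^3n^{-1}|v|_n,\qquad v\in{\cal V}_n .
\end{equation}
Let $k_s(t)$ be the Taylor polynomial of degree $D$ of $t\mapsto(t+s)^{d_0-1}$ at $t=n$. The Taylor coefficients of $(1-z)^{d_0-1}$ lie in $(0,1]$,
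and $z=(n-t)/(n+s)\le1-1/\log n$ for $t\in I_n$. Hence
\begin{equation}\label{tay}
|(t+s)^{d_0-1}-k_s(t)|\le(n+s)^{d_0-1}e^{-\log^2n}\log n,\qquad t\in I_n,\ s\ge0 .
\end{equation}
The polynomial $P^*(t)=c_0\sum_sk_s(t)r_{-s}$ satisfies $\|P^*(t)\|_2\le CN^{-\nu}$ on $I_n$. By \eqref{mark}, the event
$\Omega_n=\{\max_{I_n}|P^*|\le\delta_n/4\}\in\F_0$ has probability tending to one. Redefine $P^*=0$ outside $\Omega_n$, and put
$\theta_t^*=\theta_0+P^*(t)\e$. From
\begin{equation}\label{rec}
\sigma_t^2=\gamma_0^t\sigma_0^2+\sum_{\ell=0}^{t-1}\gamma_0^\ell\big\{\omega_0^2+(a_0+c_0\Delta_{t-\ell}+c_0\widetilde Y_{t-\ell}(d_0))^2\big\}
\end{equation}
we get $|\widetilde\sigma_t(\theta_t^*)-\sigma_t|^2\le\gamma_0^t\sigma_0^2+\sum_{\ell<t}\gamma_0^\ell(P^*(t)-c_0\Delta_{t-\ell})^2$.
The expectation of this over $\Omega_n$ is at most $Ct^{2d_0-3}$, by \eqref{tay} and $\|\Delta_{t+1}-\Delta_t\|_2\le Ct^{d_0-3/2}$.
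Summing over $t\in I_n$ gives $\max_{I_n}|\widetilde\sigma_t(\theta_t^*)-\sigma_t|=O_p(N^{d_0-1})$. Consequently,
\begin{equation}\label{res}
r_t^2/\widetilde\sigma_t^2(\theta_t^*)=\zeta_t^2\big(1+O_p(n^{-1/2-\eta})\big)\quad\mbox{uniformly in }t\in I_n .
\end{equation}

{\it Step 2: consistency.} The function $l_t$ is continuous and $\sup_\Theta|l_t|\le C(r_t^2+Z_t)$ is integrable. By the ergodic theorem in $C(\Theta)$,
$L$ is continuous and $L_n\to L$ uniformly a.s. The same holds for the averages over $I_n$. For $\theta\in\Theta$ and $|x|\le\delta_n$,
\eqref{trunc} gives
\[
|\widetilde l_t(\theta+x\e)-l_t(\theta)|\le C\big(r_t^2\min(1,U_t)+U_t\big),\qquad\E U_t\le C(\delta_n+t^{-\eta}),
\]
where $U_t$ does not depend on $(\theta,x)$. So the criterion in \eqref{step1}, divided by $|I_n|$, tends to $L(\theta)$ in probability, uniformly in $(\theta,P)$.
Lemma \ref{lem2} now yields $\widehat\theta_n\to\theta_0$ a.s.\ and $\bar\theta_n\to_p\theta_0$.

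{\it Step 3: score and Hessian.} With the derivatives of $\phi_t$ taken at $\theta_0$, let
\[
S_t=\nabla l_t(\theta_0)=(1-\zeta_t^2)\nabla\phi_t,\qquad H_t=\nabla^2l_t(\theta_0)=(1-\zeta_t^2)\nabla^2\phi_t+\zeta_t^2\nabla\phi_t\nabla\phi_t^T .
\]
Then $\{S_t\}$ is a square integrable martingale difference sequence and $\E H_t=B$. We claim that, uniformly in $v\in{\cal V}_n$,
\begin{equation}\label{SH}
\langle\nabla\widetilde l(\theta^*)-S,v\rangle_n=O_p(n^{-1/2-\eta})|v|_n,\qquad
\langle v,(\nabla^2\widetilde l(\theta^*)-B)v\rangle_n=O_p(n^{-\eta})|v|_n^2 .
\end{equation}
By \eqref{trunc}, \eqref{jet} and $\|P^*(t)\|_2\le CN^{-\nu}$, for $t\in I_n$,
\begin{equation}\label{jet2}
\E|\nabla\widetilde\phi_t(\theta_t^*)-\nabla\phi_t|^2+\E|\nabla^2\widetilde\phi_t(\theta_t^*)-\nabla^2\phi_t|\le Cn^{-\eta}.
\end{equation}
In the first claim, \eqref{res} and \eqref{mark} allow us to replace $\nabla\widetilde l_t(\theta_t^*)-S_t$ by the martingale difference
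$(1-\zeta_t^2)(\nabla\widetilde\phi_t(\theta_t^*)-\nabla\phi_t)$. By \eqref{jet2}, its inner product with each of the $D+5$ elements of a fixed
orthonormal basis of ${\cal V}_n$ has variance at most $Cn^{-1-\eta}$. The first claim follows.

In the second claim, \eqref{res}, \eqref{jet2} and \eqref{mark} allow us to replace $\nabla^2\widetilde l_t(\theta_t^*)$ by $H_t$.
Define $H_t^{[k]}$ like $H_t$, with $\phi_t$ replaced by $2\log\sigma_t^{[k]}[r^{[k]}]$, where $r^{[k]}$ is held fixed when differentiating.
This sequence is $Ck^2$-dependent and bounded in $L^{p/2}$, and $\E|H_t-H_t^{[k]}|\le Ck^{-\eta}$ by Proposition \ref{mom} and \eqref{jet}.
Truncating its entries at level $k$ and taking $k=\lceil m^{1/8}\rceil$, we obtain
\[
\E\Big|\sum_{t=1}^m(H_t-B)\Big|\le C(mk^{-\eta}+k^2m^{1/2})\le Cm^{1-\eta'}
\]
for some $\eta'>0$. Summation by parts and \eqref{mark} now give the second claim.

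{\it Step 4: the minimizer.} Let $\Phi(v)=\langle S,v\rangle_n+\frac12\langle v,Bv\rangle_n$, and let $v^\circ$ minimize $\Phi$ on ${\cal V}_n$.
Expanding in an orthonormal basis shows that $|v^\circ|_n=O_p((D/n)^{1/2})$. Constant paths are orthogonal to the centered paths $P\e$ for the form
$\langle\cdot,B\,\cdot\rangle_n$. So the constant part of $v^\circ$ is
\begin{equation}\label{const}
-B^{-1}|I_n|^{-1}\sum_{t\in I_n}S_t=-B^{-1}\nabla L_n(\theta_0)+o_p(n^{-1/2}).
\end{equation}
By Lemma \ref{lem1}, \eqref{res} and \eqref{SH}, uniformly over $v\in{\cal V}_n$ with all $\theta_t^*+v_t\in\Theta'$,
\[
\frac1{|I_n|}\sum_{t\in I_n}\big(\widetilde l_t(\theta_t^*+v_t)-\widetilde l_t(\theta_t^*)\big)\ge\Phi(v)-O_p(1){\cal E}(v),\qquad
{\cal E}(v):=n^{-1/2-\eta}|v|_n+n^{-\eta}|v|_n^2+|v|_\infty^p .
\]
The matching upper bound holds when $|v|_\infty\max_{t\le n}Z_t\le1$. Since $\max_{t\le n}Z_t=O_p(n^{1/p})$, with probability tending to one
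$v^\circ$ meets this condition and $\theta^*+v^\circ$ is admissible in \eqref{step1}. Thus $\bar v_t:=\bar\theta_n+\bar P_n(t)\e-\theta_t^*$ satisfies
\begin{equation}\label{basic}
|\bar v-v^\circ|_n^2\le C\big(\Phi(\bar v)-\Phi(v^\circ)\big)\le O_p(1)\big({\cal E}(\bar v)+{\cal E}(v^\circ)\big).
\end{equation}
Write $\bar v=u+P\e$. Then $u=o_p(1)$ by Step 2, and $|P|_\infty\le2\delta_n$. By \eqref{mark},
\[
|\bar v|_\infty^p\le C\big(|u|^{p-2}+\delta_n^{p-2}D^2\big)|\bar v|_n^2=o_p(1)|\bar v|_n^2 .
\]
Also, \eqref{mark} shows that ${\cal E}(v)=o_p(1/n)$ whenever $|v|_n=O_p((D/n)^{1/2})$. So \eqref{basic} first gives
$|\bar v|_n=O_p((D/n)^{1/2})$, and then $|\bar v-v^\circ|_n=o_p(n^{-1/2})$.

The first of these relations and \eqref{tay} give the last assertion of the lemma. The second and \eqref{const} show that
$\bar\vartheta_n-\vartheta_0$ equals the $\vartheta$-part of $-B^{-1}\nabla L_n(\theta_0)$ up to $o_p(n^{-1/2})$.
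Step 4 applies equally to $l_t$, $1\le t\le n$, with $\theta_t^*=\theta_0$ and constant paths. This gives the expansion of $\widehat\theta_n$. \hfill$\Box$

\medskip

In the remaining proofs $d=d_0$ and $b_j=c_0j^{d-1}$.

\medskip

\noi{\it Proof of Lemma \ref{lem4}.} For $\mu,\lambda>0$ let
\[
F_{\mu,\lambda}(y)={}_2F_1(\mu+i\lambda,\mu-i\lambda;\mu+\nu;-y),\qquad
m_\mu(\lambda)=\frac1{2\pi}\Big|\frac{\Gamma(\mu+i\lambda)\Gamma(\nu+i\lambda)}{\Gamma(\mu+\nu)\Gamma(2i\lambda)}\Big|^2 .
\]
We use two classical facts. The first is the Plancherel theorem for the Jacobi transform (\cite{koo}, Sec.~2; see also \cite{ner}). It states that
$\varphi\mapsto\int_0^\infty\varphi(\lambda)F_{\mu,\lambda}\,m_\mu(\lambda)\,d\lambda$ is unitary from $L^2(m_\mu d\lambda)$ onto
$L^2(y^{\mu+\nu-1}(1+y)^{\mu-\nu}dy)$, both on $(0,\infty)$. The second is the following integral, valid for $b>\nu$ and $z>0$
(\cite{gr}, 7.512.10; \cite{ner}, Lemma 2.2):
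\begin{equation}\label{GR}
\int_0^\infty\frac{y^{\mu+\nu-1}F_{\mu,\lambda}(y)}{(y+z)^b}\,dy=
\frac{\Gamma(\mu+\nu)|\Gamma(b-\nu+i\lambda)|^2}{\Gamma(b)\Gamma(b+\mu-\nu)}\,
{}_2F_1(b-\nu+i\lambda,b-\nu-i\lambda;b+\mu-\nu;1-z).
\end{equation}
Put
\[
e_\lambda(u)=u^{d-1}F_{\nu,\lambda}(1/u),\qquad f_\lambda(x)=x^{d-1}F_{1/2,\lambda}(1/x-1),\qquad\varpi(x)=x^{-2d}(1-x)^{-d}.
\]
After the substitutions $y=1/u$ and $y=1/x-1$, the Plancherel theorem says that
\[
U_0\varphi=\int\varphi\,e_\lambda\,m_\nu\,d\lambda\qquad\mbox{and}\qquad U_1\varphi=\int\varphi\,f_\lambda\,m_{1/2}\,d\lambda
\]
are unitary onto $L^2(0,\infty)$ and $L^2((0,1),\varpi\,dx)$, respectively. Apply \eqref{GR} with $(\mu,b,z)=(\nu,1-d,1/x)$ and with
$(\mu,b,z)=(1/2,2\nu,1)$. This gives
\[
\K e_\lambda=\tau(\lambda)f_\lambda\ \mbox{ on }(0,1),\qquad\int_0^1f_\lambda\varpi\,dx=q(\lambda),
\]
where
\[
\tau(\lambda)=\frac{\Gamma(2\nu)|\Gamma(\frac12+i\lambda)|^2}{\Gamma(1-d)^2},\qquad
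q(\lambda)=\frac{|\Gamma(\nu+i\lambda)|^2}{\Gamma(2\nu)},\qquad\tau\,m_\nu=q\,m_{1/2}.
\]
Hence, on $(0,1)$,
\begin{equation}\label{diag}
1=U_1q,\qquad\K U_0\varphi=U_1(q\varphi),\quad\varphi\in L^2(m_\nu d\lambda).
\end{equation}
For bounded $\varphi$ with compact support in $(0,\infty)$, the second identity follows from Fubini's theorem, because
$|F_{\nu,\lambda}(y)|\le C(1+y)^{-\nu}$ locally uniformly in $\lambda>0$. It extends to all $\varphi$ because $q^2m_{1/2}/m_\nu=q\tau$ is bounded and
$g\mapsto\K g(x)$ is continuous on $L^2(0,\infty)$ for each $x>0$.

Define
\[
g_\Lambda=U_0\1_{(0,\Lambda)},\qquad M(\Lambda)=\int_0^\Lambda m_\nu\,d\lambda,\qquad
w_\Lambda=\frac{\varpi}{M(\Lambda)}\,U_1\big(\tau^{-1}\1_{(0,\Lambda)}\big).
\]
By Stirling's formula, as $\lambda\to\infty$,
\[
m_\mu(\lambda)\sim\frac{2\lambda^{2\mu+2\nu-1}}{\Gamma(\mu+\nu)^2},\qquad q(\lambda)=O(e^{-\pi\lambda}),\qquad\tau(\lambda)^{-1}=O(e^{\pi\lambda}).
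\]
This gives the asymptotics of $M(\Lambda)$. Since $\varpi\ge1$, \eqref{diag} gives
$\int_0^1(1-\K g_\Lambda)^2dx\le\int_\Lambda^\infty q^2m_{1/2}\,d\lambda$, which proves (ii). By \eqref{diag} and unitarity,
\[
\int w_\Lambda\,dx=\frac1{M(\Lambda)}\int_0^\Lambda\frac q\tau\,m_{1/2}\,d\lambda=1,\qquad
\int w_\Lambda\,\K U_0\varphi\,dx=\frac1{M(\Lambda)}\int_0^\Lambda\varphi\,m_\nu\,d\lambda=\int\frac{g_\Lambda}{M(\Lambda)}\,U_0\varphi\,du .
\]
The kernel of $\K$ is positive and symmetric, and $\K$ maps $L^2(0,\infty)$ into $L^2((0,1),\varpi\,dx)$. So Fubini's theorem applies and yields
$\K w_\Lambda=g_\Lambda/M(\Lambda)$. Since $\varpi$ is integrable, $(\int|w_\Lambda|)^2\le CM(\Lambda)^{-2}\int_0^\Lambda\tau^{-2}m_{1/2}\,d\lambda$. This proves (iii).

It remains to identify the limit in (i). Fix $u>0$. Dominated convergence in the hypergeometric series gives
\[
F_{\nu,\Lambda x}\Big(\frac1{\Lambda^2u}\Big)\to\sum_{j\ge0}\frac{(-x^2/u)^j}{(2\nu)_j\,j!}\qquad\mbox{uniformly in }x\in[0,1].
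\]
The probability measures $\Lambda m_\nu(\Lambda x)\,dx/M(\Lambda)$ on $[0,1]$ converge weakly to $4\nu x^{4\nu-1}dx$. Therefore
\[
\frac{\Lambda^{2-2d}g_\Lambda(\Lambda^2u)}{M(\Lambda)}\to u^{d-1}\sum_{j\ge0}\frac{(-1/u)^j}{(2\nu+1)_j\,j!}
=\Gamma(2\nu+1)\,u^{-1/2}J_{2\nu}(2/\sqrt u).
\]
By the asymptotics of $M(\Lambda)$, this says that $\Lambda M(\Lambda)^{-1/2}g_\Lambda(\Lambda^2u)\to\psi(u)$. All these functions, $\psi$ included, have norm one.
So the convergence also holds in $L^2$. \hfill$\Box$

\medskip

\noi{\it Proof of Lemma \ref{lem5}.} Let $\K'$ be the operator on $L^2(0,\infty)$ with kernel
$(\lceil x\rceil+\lfloor u\rfloor)^{d-1}-(x+u)^{d-1}$. This kernel is bounded by $C\min\{(x+u)^{d-1},(x+u)^{d-2}\}$ in absolute value, so $\K'$ is Hilbert--Schmidt.

(i) Take $\Lambda=\Lambda_n+\sqrt{\log n}$ and $n'=n+N$, and put
\[
g(u)=\frac{V_n^{1/2}}{(n')^dN}\int_0^Ng_\Lambda\Big(\frac{u-y}{n'}\Big)dy,\qquad\mbox{so that}\qquad
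\K g(x)=\frac{V_n^{1/2}}N\int_0^N\K g_\Lambda\Big(\frac{x+y}{n'}\Big)dy .
\]
Since $e^{-2\pi\Lambda_n}=n^{-2d}$, Lemma \ref{lem4} (ii) gives
$\int_0^n(V_n^{1/2}-\K g)^2dx\le V_nn'\Lambda^Ce^{-2\pi\Lambda}\to0$. By Lemma \ref{lem4} (i) and the continuity of translations and dilations in $L^2$,
we have $T_n^{1/2}g(T_n\,\cdot)\to\psi$ in $L^2$. The Cauchy--Schwarz inequality gives $\sup|g|\le CN^{-1/2}$. Thus $g\to0$ weakly, and $\|\K'g\|\to0$ by compactness.
So $g_{n,s}=\int_s^{s+1}g\,du$ has the required properties.

(ii) Take $\Lambda=\Lambda_n-\sqrt{\log n}$ and $n'=n-2N$, and put
\[
w(x)=\frac1{n'N}\int_N^{2N}w_\Lambda\Big(\frac{x-y}{n'}\Big)dy .
\]
This function is supported in $[N,n]$ and has integral one. Shifting a function to the right shifts its image under $\K$ to the left, which does not increase the norm.
Lemma \ref{lem4} therefore gives
\[
\|\K w\|^2\le(n')^{2d-1}/M(\Lambda)\sim V_n,\qquad\|w\|^2\le N^{-1}\Lambda^Ce^{2\pi\Lambda}=o(V_n/R_n).
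\]
Since $\K'$ is bounded, the vector $w'_t=\int_{t-1}^tw\,dx$, $t\in I_n$, satisfies $(w')^TG_nw'\le(1+o(1))V_n$. By minimality, so does $w_n$.
In particular $|w_n|=o(V_n^{1/2})$ and $|V_n^{-1/2}K_n^Tw_n|\le1+o(1)$. By (i),
\[
1=\1^Tw_n=V_n^{-1/2}g_n^TK_n^Tw_n+V_n^{-1/2}\big(V_n^{1/2}\1-K_ng_n\big)^Tw_n=\psi_n^T\big(V_n^{-1/2}K_n^Tw_n\big)+o(1).
\]
As $|\psi_n|\le1$, both assertions follow. \hfill$\Box$

\medskip

Call an array $T_n^{-1/2}\varphi(s/T_n)$, $s\ge0$, {\it simple} if $\varphi$ is a step function with compact support in $(0,\infty)$.
Its $\ell^2$ distance from $\psi_n$ tends to $\|\varphi-\psi\|$, which can be made arbitrarily small.

\medskip

\noi{\it Proof of Theorem \ref{thm1}.} We first show that
\begin{equation}\label{joint}
\big(\Psi_n,\ n^{1/2}\nabla L_n(\theta_0)\big)\law N(0,1)\otimes N(0,\kappa_4B).
\end{equation}
By orthogonality of the $r_s$, it suffices to prove the corresponding statement for simple arrays in place of $\psi_n$. A linear combination of the two components is then a
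martingale sum, with terms $r_s$ for $s\le0$ and $S_t$ for $1\le t\le n$. Its conditional variance converges by the ergodic theorem, and the Lindeberg condition follows
from stationarity. There is no cross term, since the two time ranges are disjoint. The martingale central limit theorem (\cite{hh}, Cor.~3.1) gives \eqref{joint}.

In view of Lemma \ref{lem3}, only the expansion of $\check a_n$ remains. Let $\bar w=w_{n,\bar d_n}$, $\Delta=(\Delta_t)_{t\in I_n}$ and $|w|_G^2=w^TG_nw$.
Let $d_2<1/2$ be the largest value of the memory parameter in $\Theta$. In the Hilbert--Schmidt norm,
\[
\|K_{n,\bar d_n}-K_n\|_{HS}\le C|\bar d_n-d_0|\,n^{d_2}\log n=O_p(n^{-\eta}).
\]
Hence $w^TG_{n,\bar d_n}w=(1+O_p(n^{-\eta}))|w|_G^2$ uniformly in $w$. The minimality of $\bar w$ and $w_n$ and Lemma \ref{lem5} (ii) give
\begin{equation}\label{plug}
|\bar w-w_n|_G^2=|\bar w|_G^2-|w_n|_G^2=O_p(n^{-\eta}V_n),\qquad|\bar w|^2=O_p(V_n/R_n).
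\end{equation}
Since $D/R_n\to0$, Lemma \ref{lem3} and the Cauchy--Schwarz inequality give $\check a_n-a_0=c_0\bar w^T\Delta+o_p(V_n^{1/2})$.

Let $\Pi$ be the orthogonal projection of $\R^{I_n}$ onto polynomials of degree at most $D$. The symmetric matrix $G_n^{-1}K_nK_n^T$ is dominated both by the identity and by $K_nK_n^T$.
By \eqref{tay},
\[
\E\,\Delta^TG_n^{-1}\Delta=\bar\sigma^2\,{\rm tr}\big(G_n^{-1}K_nK_n^T\big)\le\bar\sigma^2\big(D+1+\|({\rm Id}-\Pi)K_n\|_{HS}^2\big)\le CD .
\]
With \eqref{plug}, this yields $|(\bar w-w_n)^T\Delta|\le|\bar w-w_n|_G(\Delta^TG_n^{-1}\Delta)^{1/2}=o_p(V_n^{1/2})$. Finally, by Lemma \ref{lem5} (ii),
\[
w_n^T\Delta=\sum_{s\ge0}(K_n^Tw_n)_s\,r_{-s}=\bar\sigma V_n^{1/2}\big(\Psi_n+o_p(1)\big).
\]
This completes the proof. \hfill$\Box$

\medskip

\noi{\it Proof of Lemma \ref{lem6}.} We give the presample a small drift whose effect on the sample is a shift of the intercept by $h\varepsilon_n$.
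This leaves random errors, and those made in each block of time are cancelled by a further drift in the next block.
Fix a large $M$. Constants below may depend on $M$ and $h$, but not on $n$.

{\it Step 1: tilting one innovation.} Let $\mu_M=\E[\zeta_0\mid|\zeta_0|\le M]$ and
\[
\chi(x)=(x-\mu_M)\1(|x|\le M)\big/\E[(\zeta_0-\mu_M)^2;|\zeta_0|\le M].
\]
Then $\E\chi(\zeta_0)=0$, $\E\zeta_0\chi(\zeta_0)=1$, and $\E\chi^2(\zeta_0)\to1$ as $M\to\infty$. For $|\lambda|\le\lambda^*:=1/(M\sup|\chi|)$,
the function $(1+\lambda\chi)f$ is a density with mean $\lambda$. Taylor's formula for $(1+x)\log(1+x)$ gives
\begin{equation}\label{kl1}
\KL\big((1+\lambda\chi)f\,\big|\,f\big)\le\frac{\lambda^2\,\E\chi^2(\zeta_0)}{2(1-1/M)} .
\end{equation}
Let ${\cal T}_\lambda$ be the increasing bijection of $\R$ that carries $f$ to this density. The two distribution functions agree outside $[-M,M]$ and differ by at most $C|\lambda|$,
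and $f$ is bounded below on $[-M,M]$. Hence $|{\cal T}_\lambda(x)-x|\le C|\lambda|$.

{\it Step 2: the construction.} Fix an integer $k$ with $2\nu^2k>1$. Put $J=\lfloor n^\nu\rfloor$ and $S=(J+1)^k$, so that
\begin{equation}\label{JS}
JN^{-2\nu}\to0,\qquad nS^{-2\nu}\to0,\qquad T_n/S\to0 .
\end{equation}
The blocks $A_j=(-(j+1)^k,-j^k]\cap\Z$, $0\le j\le J$, partition the times $-S<s\le0$. For these $s$ put $u_s=h\bar\sigma g_{n,-s}$, and put $u_s=0$ otherwise.
By Lemma \ref{lem5} (i) and \eqref{JS},
\begin{equation}\label{u}
\sum_{s\ge0}(u_{-s}-h\bar\sigma\psi_{n,s})^2\to0,\qquad\sup_s|u_s|\le CN^{-1/2},\qquad
\sum_{t=1}^n\Big(h\varepsilon_n-\sum_{s\le0}b_{t-s}u_s\Big)^2\to0 .
\end{equation}
Let $(r_s,\sigma_s)$ and $(r_s^h,\sigma_s^h)$ be the stationary solutions with parameters $\theta_0$ and $\theta_0+h\varepsilon_n\e$, driven by the same $\{\zeta_s\}$.
By \eqref{lip}, $\|r_s-r_s^h\|_2=\|\sigma_s-\sigma_s^h\|_2\le C\varepsilon_n\le CN^{-\nu}$. Put $\rho_s=(\sigma_s^2\wedge M)/\E(\sigma_0^2\wedge M)$.

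We define new innovations $\zeta'_s={\cal T}_{\lambda_s}(\zeta_s)$ recursively, and let $(r'_s,\sigma'_s)$ be the solution with parameter $\theta_0$ that they drive.
For $s\le-S$ and $s\ge1$ take $\lambda_s=0$; in particular, $r'_s=r_s$ for $s\le-S$. For $-S<s\le0$, let $\lambda_s$ be the point of $[-\lambda^*,\lambda^*]$ nearest to $m_s/\sigma'_s$,
where $m_s=u_s\rho_s+y_s$ and the correction $y_s$ is defined next. For $s\le0$ put
\[
\xi_s=r'_s-r_s^h-\lambda_s\sigma'_s,\qquad z_s=\xi_s+u_s(\rho_s-1).
\]
Let $j_0$ be a large constant, chosen in Step 3. For $j_0\le j\le J$, let $y$ on $A_{j-1}$ be the polynomial of degree at most $k$ such that
\begin{equation}\label{match}
\sum_{s\in A_{j-1}}y_sP(s)=-\sum_{s\in A_j}z_sP(s)\qquad\mbox{for all polynomials $P$ of degree at most }k .
\end{equation}
Elsewhere $y_s=0$. The block $A_j$ precedes $A_{j-1}$, so $\lambda_s$ is $\F_{s-1}$-measurable and $\{\xi_s\}$ is a martingale difference sequence. Let $\Q_n$ be the law of $\{\zeta'_s\}$.

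To solve \eqref{match}, use the variable $x_{j,s}=(s+j^k)/|A_j|$. As $j\to\infty$, the matrix $(|A_j|^{-1}\sum_{s\in A_{j-1}}x_{j,s}^{i+i'})_{0\le i,i'\le k}$ tends to the invertible matrix
$(\int_0^1x^{i+i'}dx)$. So for all large $j_0$ the solution exists and is unique, and
\begin{equation}\label{y}
\max_{s\in A_{j-1}}|y_s|\le\frac C{|A_j|}\sum_{i=0}^k\Big|\sum_{s\in A_j}z_s\,x_{j,s}^i\Big|,
\end{equation}
with $C$ independent of $j_0$.

{\it Step 3: the size of the perturbation.} Let $\Xi=\sup_{s\le0}\|\xi_s\|_2$. It is finite, since finitely many innovations are changed, each by a bounded amount.
Split $y=y^\xi+y^u$ according to the two terms of $z$; each part obeys its own version of \eqref{y}. Let $\beta_s=|A_j|^{-1/2}$ for $s\in A_{j-1}$, $j_0\le j\le J$, and $\beta_s=0$ otherwise.
By orthogonality, $\|y_s^\xi\|_2\le C\Xi\beta_s$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{yu}
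\max_{s\in A_{j-1}}|y_s^u|^2\le C|A_j|^{-1}\sum_{s\in A_j}u_s^2 .
\end{equation}
Hence $\|m_s\|_2\le\alpha_s+C\Xi\beta_s$ for constants $\alpha_s$ with $\sup\alpha_s\le CN^{-1/2}$ and $\sum\alpha_s^2\le C$.
Splitting the sum at $j=N$ gives $\sum_jb_j\alpha_{t-j}\le CN^{-\nu}$ for all $t$.

Since $2\nu k>1$, we can choose $\kappa$ with $2k/(k-1)<\kappa<1/d$. Then $\{b_j\}\in\ell^{\kappa/(\kappa-1)}$ and $\sum_j|A_j|^{1-\kappa/2}<\infty$. By H\"older's inequality,
$\sup_t(\beta_t+\sum_jb_j\beta_{t-j})\le\iota(j_0)$, where $\iota(j_0)$ does not depend on $n$ and tends to zero as $j_0\to\infty$.

We have $r'_s-r_s^h=\xi_s+\lambda_s\sigma'_s$ and $|\lambda_s\sigma'_s|\le|m_s|$. So \eqref{lip} gives, for $s\le0$,
\[
\|\sigma'_s-\sigma_s^h\|_2\le\big(\varrho+C\iota(j_0)\big)\Xi+CN^{-\nu}.
\]
Also $\xi_s=(\sigma'_s-\sigma_s^h)\zeta_s+\sigma'_s(\zeta'_s-\zeta_s-\lambda_s)$, and the last term is at most $C|m_s|$ in absolute value.
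Thus $\Xi\le(\varrho+C\iota(j_0))\Xi+CN^{-\nu}$. Fix $j_0$ so that $\varrho+C\iota(j_0)<1$. Then
\begin{equation}\label{small}
\sup_{s\le0}\big(\|\xi_s\|_2+\|z_s\|_2+\|\sigma'_s-\sigma_s^h\|_2+\|\sigma'_s-\sigma_s\|_2\big)\le CN^{-\nu}.
\end{equation}

Next we show that
\begin{equation}\label{cost}
\E\sum_sy_s^2\to0 .
\end{equation}
For $y^\xi$ the sum is at most $CJN^{-2\nu}\to0$. The map $u\mapsto y^u$ is linear and, by \eqref{yu}, bounded in $\ell^2$. So by \eqref{u} we may replace $(u_{-s})_{s\ge0}$ by a simple array.
The blocks meeting its support have total length $O(T_n)$, and their smallest length tends to infinity. The sequence $\rho_s-1$ is bounded, centered, stationary and ergodic.
The mean ergodic theorem and summation by parts give
\[
\Big\|\sum_{s\in A_j}u_s(\rho_s-1)x_{j,s}^i\Big\|_2=o\big(|A_j|T_n^{-1/2}\big)
\]
uniformly over these blocks. Now \eqref{y} proves \eqref{cost}. In particular $\max_s|m_s|\to_p0$. As $\sigma'_s\ge\omega_0$, the event
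\[
\Omega'_n=\{\lambda_s\sigma'_s=m_s\mbox{ for all }-S<s\le0\}
\]
has probability tending to one.

{\it Step 4: proof of (i) and (ii).} Each ${\cal T}_\lambda$ is a bijection, so $\{\zeta'_s\}$ generates the filtration $\{\F_s\}$. Given $\F_{s-1}$, the variable $\zeta'_s$ has density $(1+\lambda_s\chi)f$.
By \eqref{u}, \eqref{small} and \eqref{cost},
\[
\limsup_n\sum_s\E\lambda_s^2\le h^2\bar\sigma^2\,\E(\rho_0^2/\sigma_0^2)\le h^2\bar\sigma^2/\E(\sigma_0^2\wedge M).
\]
The right side tends to $h^2$ as $M\to\infty$. The chain rule for $\KL$ and \eqref{kl1} give (i) for large $M$.

On $\Omega'_n$ we have $r'_s-r_s=(r_s^h-r_s+\xi_s)+u_s\rho_s+y_s$. The bracket is a martingale difference with $L^2$ norm $O(N^{-\nu})$. By \eqref{u} and \eqref{cost},
\[
\frac1{\bar\sigma}\sum_{s\ge0}\psi_{n,s}r'_{-s}=\frac1{\bar\sigma}\sum_{s\ge0}\psi_{n,s}r_{-s}+h\sum_{s\ge0}\psi_{n,s}^2\rho_{-s}+o_p(1).
\]
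The last sum tends to one in probability, by approximation with simple arrays and the ergodic theorem. So (ii) follows from \eqref{joint}.

{\it Step 5: proof of (iii).} For $t\ge1$ consider the effective intercepts
\[
a'_t=a_0+\sum_{s\le0}b_{t-s}r'_s,\qquad a_t^h=a_0+h\varepsilon_n+\sum_{s\le0}b_{t-s}r_s^h .
\]
On $\Omega'_n$,
\[
a'_t-a_t^h=\Big(\sum_{s\le0}b_{t-s}u_s-h\varepsilon_n\Big)+\sum_{s\le0}b_{t-s}(z_s+y_s).
\]
We bound the last sum in $L^2$. For $s\le-S$ we have $z_s=\xi_s$ and $y_s=0$, so these times contribute at most $CS^{-\nu}$.
The terms $z_s$ in the finitely many blocks $A_j$, $j<j_0$, contribute at most $CN^{-\nu}t^{d-1}$. For $j_0\le j\le J$, on $A_j\cup A_{j-1}$ the function $s\mapsto b_{t-s}$ differs from its
Taylor polynomial of degree $k$ by at most
\[
C|A_j|^{k+1}(t+j^k)^{d-k-2}\le Cj^{-k-1}t^{d-1}.
\]
By \eqref{match}, \eqref{y} and \eqref{small},
\[
\Big\|\sum_{s\in A_j}b_{t-s}z_s+\sum_{s\in A_{j-1}}b_{t-s}y_s\Big\|_2\le Cj^{-k-1}t^{d-1}|A_j|N^{-\nu}\le Cj^{-2}t^{d-1}N^{-\nu}.
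\]
Altogether the sum has $L^2$ norm at most $C(S^{-\nu}+N^{-\nu}t^{d-1})$. With \eqref{JS}, \eqref{u} and \eqref{small}, this gives
\begin{equation}\label{close}
{\cal D}_n:=(\sigma'_0-\sigma_0^h)^2+\sum_{t=1}^n(a'_t-a_t^h)^2\to_p0 .
\end{equation}

Given $\F_0$, the samples $(r'_t)_{1\le t\le n}$ and $(r_t^h)_{1\le t\le n}$ have densities $\prod_tf(x_t/s'_t)/s'_t$ and $\prod_tf(x_t/s_t^h)/s_t^h$.
Here $s'_t$ and $s_t^h$ are the functions of $x_1,\dots,x_{t-1}$ given by \eqref{rec}, with the respective initial volatilities and effective intercepts. Both are at least $\omega_0$, and for every $x$,
\[
(s'_t-s_t^h)^2\le{\cal D}_{n,t}:=\gamma_0^t(\sigma'_0-\sigma_0^h)^2+\sum_{\ell<t}\gamma_0^\ell(a'_{t-\ell}-a_{t-\ell}^h)^2,\qquad
\sum_{t=1}^n{\cal D}_{n,t}\le C{\cal D}_n .
\]
By (C), the map $\log s\mapsto(f(\cdot/s)/s)^{1/2}$ is Lipschitz into $L^2(\R)$. So the Hellinger affinity of the two $t$-th factors is at least $(1-C{\cal D}_{n,t})_+$, whatever $x_1,\dots,x_{t-1}$ are.
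Integrating out $x_n,\dots,x_1$ in turn shows that the affinity of the two conditional laws is at least $1-C{\cal D}_n$. Hence
$\|\Q_n^\circ-\P_{n,h}\|_{TV}\le\E\min(1,C{\cal D}_n^{1/2})$, which tends to zero by \eqref{close}. \hfill$\Box$

\medskip

\noi{\it Proof of Theorem \ref{thm2}.} The convergence $W_n\law W$ is part of Theorem \ref{thm1}. Take $\Q_n$ from Lemma \ref{lem6}. The inequality
$\Q_n(A)\log(1/\P(A))\le\KL(\Q_n|\P)+\log2$ shows that $\Q_n$ is contiguous to $\P$. So $W_n-\Psi_n\to0$ in $\Q_n$-probability as well, and $W_n\law N(h,1)$ under $\Q_n^\circ$.

For $A>0$, let $\varphi_A(x)$ be $hx-h^2/2$ truncated to $[-A,A]$. Let $\P_n^A$ be the probability measure with density
$e^{\varphi_A(W_n)}/\E_{n,0}e^{\varphi_A(W_n)}$ with respect to $\P_{n,0}$. Pinsker's inequality and $\KL(\Q_n^\circ|\P_{n,0})\le\KL(\Q_n|\P)$ give
\[
2\|\Q_n^\circ-\P_n^A\|_{TV}^2\le\KL(\Q_n^\circ|\P_n^A)\le\KL(\Q_n|\P)-\int\varphi_A(W_n)\,d\Q_n^\circ+\log\E_{n,0}e^{\varphi_A(W_n)} .
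\]
Let $n\to\infty$ and then $\epsilon\to0$. By Lemma \ref{lem6},
\[
\limsup_n2\|\P_{n,h}-\P_n^A\|_{TV}^2\le\frac{h^2}2-\E\varphi_A(W+h)+\log\E e^{\varphi_A(W)} .
\]
As $A\to\infty$, we have $\E\varphi_A(W+h)\to h^2/2$ and $\E e^{\varphi_A(W)}\to1$, so the right side tends to zero. Since $W_n$ is tight, it follows that
$d\P_{n,h}/d\P_{n,0}-\exp(hW_n-h^2/2)\to0$ in $\P_{n,0}$-probability. This is \eqref{lan}.

Thus the experiments $\{\P_{n,h},h\in\R\}$ are LAN with unit information. The bound \eqref{lam} and the first statement of (iii) are the H\'ajek--Le Cam minimax and convolution theorems for such experiments
(\cite{vw}, Thms.~3.11.5 and 3.11.2). By \eqref{lan} and Le Cam's third lemma, $W_n-h\law W$ under $\P_{n,h}$ for every $h$. This proves the assertions about $\check a_n$. \hfill$\Box$

\end{document}
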